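# Coactive Learning from a Rational User via Bursts of Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning, a system improves from the corrections that its users make. Existing guarantees take the quality of these corrections as given. Yet checking an output takes effort, and a user who is served well has reason to stop. We study a user who chooses how carefully to read, and whose own regret on every interval of length $\ell$ is at most $W(\ell)$. Against such a user, perturbing outputs independently at any fixed rate, zero included, can give linear regret. We show that rare bursts of perturbation with heavy-tailed lengths overcome this, provided that the contexts are fixed in advance and some perturbation makes careful reading worthwhile.

For realizable binary prediction with a fixed checking cost below $1/2$, we determine the minimax regret over $T$ rounds. If $W(\ell)=C\sqrt\ell$, with $C$ at least of order $\sqrt{\log T}$, it is $\Theta(\min\{T,d^{1/3}(CT)^{2/3}\})$ for every class of Littlestone dimension $d\ge2$, once $T/d$ exceeds a constant. For general $W$ our bounds match up to a logarithm. The same optimal exponent of $T$ holds for linear utilities in fixed dimension, even if careful corrections are only $\alpha$-informative in expectation and all other feedback is arbitrary.

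## 1. Introduction

Search engines, writing assistants and robots can all learn from the people who correct them. Coactive Learning (Shivaswamy & Joachims, 2012) formalizes this interaction. The learner receives a context and presents an object, and the user answers with a somewhat better one. The learner aims to minimize regret, the total utility lost by its presentations.

Raman et al. (2013) observed that feedback can be at its worst when the learner is at its best, and that perturbing the presented object helps. Their regret bound contains a slack term that measures the failures of the feedback. It leaves open when perturbation can make that term vanish, and at what price.

We answer these questions for a source of bad feedback that the learner itself creates. A user whose top result is nearly always right has little reason to read further. Her inattention is rational, and it hides the errors that remain. We therefore do not assume that the user is usually informative. We assume that she *could* be, at some cost, and that on every stretch of time she does nearly as well as with any fixed reading habit. Our results are as follows.

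- **Deliberate errors are necessary, and they must be concentrated.** Even with two hypotheses, vanishing average regret requires streaks of outputs that the learner knows to be wrong (Proposition 2).
- **Heavy-tailed bursts are optimal.** They turn a learner that needs at most $M$ reliable corrections into one with regret $O(M^{1/3}(CT)^{2/3})$, when the user's interval regret is $C\sqrt\ell$ and the feedback and incentive parameters are fixed (Corollary 4). A matching lower bound holds for each binary class of Littlestone dimension at least two (Theorem 9).
- **Weak, noisy and biased feedback can be handled.** For linear utilities, the user's careless rounds contribute no slack term, although they may be almost all rounds and their feedback may be arbitrary (Theorems 5 and 7).
- **The user gains.** If she can accept outputs at no cost, her own loss, including effort, obeys the same bounds (Corollary 10).

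The positive results need contexts that do not react to the interaction, and a perturbation under which careful reading pays. The perturbation rule may be public.

## 2. Related Work

The closest work is that of Raman et al. (2013), who combine coactive learning with the FairPairs randomization of Radlinski & Joachims (2006). Noise-free learning from improved or optimal actions is now well understood. Gollapudi et al. (2021) obtain logarithmic regret by cutting planes, a method that we borrow, and Sakaue (2026a) and Gupta et al. (2026) give optimal bounds for optimal feedback. Robust bounds grow with the user's cumulative suboptimality (Shivaswamy & Joachims, 2012; Sakaue, 2026b). If the user stops correcting, that quantity is the learner's own regret, and such bounds become vacuous. Misra et al. (2026) study language models trained on user edits that follow a fixed distribution.

That reliable automation erodes vigilance is an old observation (Bainbridge, 1983; Parasuraman & Manzey, 2010). Planting errors is also an old remedy. Rahman (2012) uses secret deviations to give a monitor incentives. Wolfe et al. (2007) found experimentally that bursts of frequent targets, with feedback, help people find rare ones. Our contribution is a regret theory for this remedy, which to our knowledge is new.

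Several works study a principal who faces a learning agent (Braverman et al., 2018; Deng et al., 2019; Yao et al., 2022). Haghtalab et al. (2023) use an agent's guarantees on intervals to elicit best responses. Our user condition is strongly adaptive regret (Daniely et al., 2015). In label-efficient prediction (Cesa-Bianchi et al., 2005), the learner buys the labels it wants. Here it can only encourage them, and the user may withhold exactly the ones that matter.

Random exploration on dyadic intervals of many lengths comes from non-stationary bandits (Auer et al., 2019; Wei & Luo, 2021). Our proofs also use discrete forms of the Calderón–Zygmund decomposition and the rising sun lemma.

## 3. Coactive Learning with a Rational User

The contexts $x_1,\dots,x_T$, with $T\ge3$, are arbitrary but fixed before play. Objects come from a finite set $\mathcal Y$. The utility $U(x,y)$ is unknown to the learner, and varies by at most one within each context. If $y_t$ is the object presented in round $t$, the total regret is

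$$\mathrm{Reg}_T=\sum_{t=1}^T r_t(y_t),\qquad r_t(y)=\max_{y'}U(x_t,y')-U(x_t,y).$$

A *linear* utility has the form $U(x,y)=w_*^\top\phi(x,y)$, where $\phi(x,y)\in\mathbb R^N$, $\|\phi(x,y)\|\le R$ and $\|w_*\|\le B$.

**The user.** The user has a finite set of *modes*, which are rules for reading and answering an output. One of them, written $\star$, is the *careful* mode. Mode $m$ gives her a payoff $u_t(m,y)$, which represents the utility she ends up with minus her effort. We assume $|u_t(m,y)-u_t(m',y)|\le1$.

In round $t$ she picks a mode $m_t$ while the learner picks $y_t$. The two choices are independent given the past. She then returns an object $\bar y_t$. The learner sees $\bar y_t$, but neither her mode nor her payoff. A round with $m_t\ne\star$ is a *lapse*.

A *profile* is a function $W$ such that $W(\ell)$ is nondecreasing, $W(\ell)/\ell$ is nonincreasing, and $W(\ell)\ge C_0\sqrt{\ell\ln T}$. Here $C_0\ge16$ is an absolute constant fixed in Appendix A.

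**Definition 1.** *A user is $W$-rational if, against every learner, with probability at least $1-1/T$,*

$$\sum_{t\in I}\big(u_t(m,y_t)-u_t(m_t,y_t)\big)\le W(|I|)\quad\text{for all intervals } I \text{ and modes } m. \tag{1}$$

A user who learns her payoffs in hindsight can meet (1) with $W(\ell)$ of order $\sqrt{\ell\ln T}$ by running a standard online algorithm. Nothing else is assumed about her choice of mode. It may depend on the context, the true utility and the learner's state.

**The perturbation.** The learner has a routine $\mathit{Perturb}(x,\hat y)$ that tosses a fair coin. It returns $\hat y$ on heads and a decoy on tails. We assume that this makes care worthwhile: for some $\kappa\in(0,1]$,

$$\mathbf E_{y\sim \mathit{Perturb}(x_t,\hat y)}\big[u_t(\star,y)-u_t(m,y)\big]\ge\kappa\quad\text{for all } t,\ \hat y \text{ and } m\ne\star. \tag{2}$$

In particular, no cheap mode can single out and undo the decoys. All upper bounds below assume (2) and, unless stated otherwise, a $W$-rational user.

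**The feedback.** Let $G_t=U(x_t,\bar y_t)-U(x_t,y_t)$ and $\alpha\in(0,1]$. We consider two regimes.

- *Clean feedback.* In the careful mode, $G_t\ge\alpha r_t(y_t)$. In every mode, either $\bar y_t=y_t$ or $G_t>0$.
- *Noisy feedback.* In the careful mode, the expectation of $G_t$ given the past and $y_t$ is at least $\alpha r_t(y_t)-\xi_t$, for fixed slacks $\xi_t\ge0$. In a lapse, $\bar y_t$ is arbitrary.

Clean feedback is a special case of noisy feedback with zero slack.

**The binary game.** The simplest instance has $\mathcal Y=\{0,1\}$ and $U(x,y)=\mathbf 1[y=f_*(x)]$, where $f_*$ lies in a known class $\mathcal H$. Fix a cost $c\in(0,1/2)$. The careful mode returns $f_*(x_t)$ and has payoff $1-c$. The only other mode, *accept*, returns $y_t$ and has payoff $U(x_t,y_t)$. The feedback is clean with $\alpha=1$. With the opposite label as decoy, (2) holds for $\kappa=1/2-c$.

## 4. The Complacency Problem

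Consider the binary game with two contexts and two hypotheses. The hypotheses agree on the *easy* context and differ on the *hard* one. A single correction on the hard context would finish the learning task.

Suppose that hard contexts are rare. If the learner answers the easy ones correctly, its error rate is below $c$, so checking does not pay and the correction never comes. Occasional perturbation does not help. A short run of planted errors may wake the user, but she can still skip the few hard rounds in it without violating (1). The next result quantifies this.

**Proposition 2.** *For every profile $W$ and integer $L\in[2/c,T]$, this example has a context sequence and a $W$-rational user with the following property. If the target is uniformly random, then every learner either*

1. *with probability above $1/2$, errs on the easy context at least $cL/2$ times within some $L$ consecutive rounds, or*
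2. *has $\mathbf E[\mathrm{Reg}_T]\ge\min\{cT/64,\ TW(L)/(256L)\}$.*

*If $T\ge(13/c)\ln(2T)$, there is such an instance on which $\mathbf E[\mathrm{Reg}_T]\ge cT/64$ for every learner that predicts the easy label correctly and then flips its prediction independently with a fixed probability $p\in[0,1]$.*

For $W(\ell)=C\sqrt\ell$, a sublinear regret of order $(CT)^{2/3}$ thus requires a stretch of that same order of length, in which a constant fraction of the outputs are knowingly wrong.

## 5. Vigilant Coactive Learning

The learner must pay for attention in bursts, but it does not know how long they should be. Frequent errors are expensive and must be found quickly, which calls for many short bursts. Rare errors are exposed only by a long burst. We mix all lengths.

### 5.1. Burst Perturbation

Divide time into blocks of length $L$, a power of two with $L\le T$. The *dyadic intervals* of a block are obtained by repeated halving. For a parameter $K\ge1$, let

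$$\Lambda=\{\ell\in\{1,2,4,\dots,L\}:KW(\ell)<\ell\},\qquad S=1+\sum_{\ell\in\Lambda}\frac{KW(\ell)}{\ell}.$$

Each block contains at most one burst. A dyadic interval $I$ with $|I|\in\Lambda$ is chosen with probability

$$p(I)=\frac{KW(|I|)}{SL}. \tag{3}$$

With the remaining probability $1/S$ there is no burst. For $W(\ell)=C\sqrt\ell$, the length $\ell$ has probability proportional to $\ell^{-1/2}$.

**Algorithm 1** Burst Perturbation.

```
Input: L, K, W, Perturb, Update, an initial predictor f
for each complete block do
    Draw the burst I according to (3)
    for each round t of the block do
        Observe x_t and set ŷ_t ← f(x_t)
        If t ∈ I, present Perturb(x_t, ŷ_t); otherwise present ŷ_t
    f ← Update(feedback from the heads rounds of I)
In a final incomplete block, present f(x_t)
```

### 5.2. Theoretical Analysis

All proofs are in the appendix. Our bounds use the quantity

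$$\Phi(M,K)=\min\Big\{T,\ \min_{L\in\{1,\dots,T\}}\Big(ML+KT\,\frac{W(L)}{L}\Big)\Big\},\qquad M,K\ge1 .$$

A *power profile* is $W(\ell)=C\ell^\beta$ with $\beta\in[1/2,1)$ and $C\ge C_0\sqrt{\ln T}$. Balancing the two terms shows that $\Phi(M,K)$ is then within a factor three of

$$\min\Big\{T,\ M^{\frac{1-\beta}{2-\beta}}(KCT)^{\frac1{2-\beta}}\Big\}. \tag{4}$$

We write $O^*(\cdot)$ to hide a factor $O(\log T)$ for general profiles, and only a constant depending on $\beta$ for power profiles.

Let $\rho(I)=\sum_{t\in I}r_t(\hat y_t)$ be the regret of the unperturbed predictions on $I$. Let $S'=\sum_{\ell\in\{1,2,4,\dots,L\}}W(\ell)/W(L)$.

**Theorem 3.** *Let $M,\lambda\ge1$. Suppose that, with probability at least $1-2/T$, at most $M$ bursts $I$ of Algorithm 1 satisfy $\rho(I)>\lambda KW(|I|)$. Then*

$$\mathbf E[\mathrm{Reg}_T]\le\lambda\Big(7SML+2S'KT\,\frac{W(L)}L\Big). \tag{5}$$

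*For $\lambda=1$ and the best $L$, the expected regret is $O^*(\Phi(M,K))$.*

The reason is that one heavy-tailed burst works like one reliable spot check of a random round. Once a block's regret exceeds $KW(L)$, the burst exposes it with probability at least proportional to its average regret. This holds wherever the errors lie and whichever rounds the user skips.

It remains to supply update rules. Say that a deterministic base learner has *correction bound* $M$ if it can be fed at most $M$ successive corrections, each a strict improvement of its current prediction on some context.

**Corollary 4.** *Assume clean feedback and a base learner with correction bound $M\ge1$. Let Update pass on the first correction that it receives, if there is one. With $K=16/(\alpha\kappa)$ and the best $L$,*

$$\mathbf E[\mathrm{Reg}_T]=O^*(\Phi(M,K)).$$

*In the binary game, $M$ can be taken to be the Littlestone dimension of $\mathcal H$.*

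For linear utilities, a cutting-plane update needs no margin and tolerates noise. Keep a convex body $P$, initially the ball of radius $B+\delta$ about the origin, where $\delta=1/(6NRT)$. Predict $\arg\max_y\bar w^\top\phi(x,y)$, where $\bar w$ is the centroid of $P$. After a burst $I$, set

$$Z=\sum_{t\in I,\ \text{heads}}\big(\phi(x_t,\bar y_t)-\phi(x_t,y_t)\big),\qquad P\leftarrow P\cap\{w:w^\top Z\ge-2\sigma\}. \tag{6}$$

A cut that would leave zero volume is skipped.

**Theorem 5.** *For linear utilities, let $M=1+5N\ln(1+6NBRT)$. Algorithm 1 with update (6) and the best $L$ has $\mathbf E[\mathrm{Reg}_T]=O^*(\Phi(M,K))$ in both of these cases:*

*(a) clean feedback, with $K=16/(\alpha\kappa)$ and $\sigma=1/(3N)$;*

*(b) noisy feedback with zero slack, with $K=104N/(\alpha\kappa)$ and $\sigma=4W(|I|)/\kappa$.*

For $W(\ell)=C\sqrt\ell$, and up to logarithms, the two bounds are $N^{1/3}(CT/(\alpha\kappa))^{2/3}$ and $N(CT/(\alpha\kappa))^{2/3}$. The proof needs only an approximate centroid, which random walks provide in polynomial time (Bertsimas & Vempala, 2004).

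For finite binary classes, arbitrary feedback in lapses needs no extra dimension factor.

**Corollary 6.** *Consider the binary game with $2\le|\mathcal H|<\infty$, modified so that the learner receives an arbitrary label in every lapse. Algorithm 1 with a majority-vote update has $\mathbf E[\mathrm{Reg}_T]=O^*(\Phi(\log_{3/2}|\mathcal H|,\,24/\kappa))$.*

Finally, a simpler schedule gives a dimension-free bound in the style of Raman et al. (2013), at a slower rate. The *Burst Perceptron* starts from $w=0$ and predicts $\arg\max_y w^\top\phi(x,y)$. Each complete block of length $L$ is, independently with probability $q$, one whole burst. After a burst it sets $w\leftarrow w+Z$, with $Z$ as in (6).

**Theorem 7.** *For linear utilities and noisy feedback, the Burst Perceptron satisfies*

$$\mathbf E[\mathrm{Reg}_T]\le\frac1\alpha\Big(\sum_{t=1}^T\xi_t+\frac{8TW(L)}{\kappa L}+\frac6q+4R\|w_*\|\sqrt{\frac{TL}q}\Big)+qT+L.$$

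*For $W(\ell)=C\sqrt\ell$, $L=\lceil T^{2/5}\rceil$ and $q=T^{-1/5}$, this is $\frac1\alpha\sum_t\xi_t+O\big((C/\kappa+R\|w_*\|)T^{4/5}/\alpha\big)$.*

Only the slack of the careful mode appears, however seldom the user chooses that mode.

## 6. Burst Perturbation for Ranking

Position bias can arise from the user's own choice of how far to read. Suppose that each query has $n\ge2$ documents, exactly one of which is relevant. Relevance is linear, so that $w_*^\top\phi(x,D)\in\{0,1\}$ for each document $D$. The features and utility of a ranking are those of its top document.

In mode $k\in\{1,\dots,n\}$, the user reads the first $k$ results at a cost of $c<1/(2n)$ each. If she finds the relevant document, she moves it to the top. Her payoff is $\mathbf 1[\text{its rank is at most }k]-ck$, and the careful mode is $k=n$. As a decoy we use a uniformly random ranking.

**Proposition 8.** *In this model, let $W(\ell)=C\sqrt\ell$ and $\kappa=\frac1{2n}-c$. Algorithm 1, with the Preference Perceptron as the base learner of Corollary 4, has*

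$$\mathbf E[\mathrm{Reg}_T]=O\big((R\|w_*\|\,CT/\kappa)^{2/3}\big).$$

No lower bound on examination probabilities is assumed. The bursts supply the reason to examine the lower ranks.

## 7. Optimality and Limits

### 7.1. Can any Learner do Better?

The following bound applies to all learners, with any perturbation and unlimited computation.

**Theorem 9.** *Let $W$ be any profile, and let $\mathcal H$ have Littlestone dimension $d$ with $2\le d\le cT/4$. For every learner in the binary game, there are a target in $\mathcal H$, a fixed context sequence and a $W$-rational user such that*

$$\mathbf E[\mathrm{Reg}_T]\ge\frac{c^2}{512}\,\Phi(d,1).$$

Together with Corollary 4, this determines the minimax regret for fixed $c$ up to a factor $O(\log T)$. For power profiles it is

$$\Theta\Big(\min\Big\{T,\ d^{\frac{1-\beta}{2-\beta}}(CT)^{\frac1{2-\beta}}\Big\}\Big),$$

with constants that depend only on $c$ and $\beta$.

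The class of all labelings of $N$ contexts is linear, up to an irrelevant additive constant in the utility. Take $\phi(i,y)=(y-\frac12)e_i$, with $e_i$ the $i$-th unit vector, and $w_*\in\{\pm1\}^N$. So for fixed $\alpha$ and $\kappa$, and $BR$ of order $\sqrt N$, Theorem 5(a) is optimal in $N$ and $T$ up to logarithms. Theorem 5(b) has the optimal exponent of $T$.

### 7.2. Does the User Benefit?

Define the user's loss as $\sum_t\big(\max_yU(x_t,y)-u_t(m_t,y_t)\big)$. It counts both her effort and the errors that she leaves uncorrected.

**Corollary 10.** *If some mode has payoff $u_t(m,y)=U(x_t,y)$, the user's expected loss is at most $\mathbf E[\mathrm{Reg}_T]+\Phi(1,1)+1$. In the binary game, her loss is at least $c\,\mathrm{Reg}_T$.*

In the binary game, the minimax rate of her loss is therefore that of the regret. It is sublinear with bursts whenever $\Phi(d,1)$ is (with a logarithm to spare for general profiles). It can be linear against a learner that never errs on purpose.

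### 7.3. Must the Learner Know the User?

With clean feedback, underestimating the user's slowness costs only a proportional factor.

**Corollary 11.** *Run the algorithm of Corollary 4 with profile $W$ against a $W'$-rational user. Then (5) holds with $\lambda=\max\{1,\max_{\ell\le L}W'(\ell)/W(\ell)\}$.*

For example, take $W(\ell)=C\sqrt\ell$ and $L$ of order $T^{2/3}$. Against $W'(\ell)=C\ell^\beta$, this one algorithm has regret $O((M+KC)T^{(1+2\beta)/3})$ for every $\beta\in[1/2,1)$.

### 7.4. Can the Assumptions be Weakened?

Neither the interval condition nor the fixed context sequence can simply be dropped.

**Proposition 12.** *In the example of Section 4, every learner has worst-case expected regret at least*

*(a) $\lfloor cT/4\rfloor/2$, if (1) is required only for intervals that start at round 1;*

*(b) $\lfloor T/\lceil2/c\rceil\rfloor/2$, if the contexts may depend on the learner's earlier outputs.*

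## 8. Conclusions

When a user rations her attention, a learner may have to make deliberate errors in order to keep learning, and their timing matters. Independent perturbation at a fixed rate can leave linear regret. Heavy-tailed bursts attain the minimax rate in the binary game, and the optimal exponent of $T$ for linear utilities in fixed dimension with zero slack.

We do not know whether the dependence on $N$ in Theorem 5(b), or the exponent $4/5$ in Theorem 7, is optimal. Our lower bounds concern users who compete with fixed modes and may therefore ignore warnings. They do not cover users who are known to respond rationally to each warning or context separately. We have not tested the model on people.

## Appendix A. Tools

We use four known results.

**Azuma–Hoeffding.** Let $X_1,\dots,X_\ell$ be adapted, each with values in a predictable interval of length $a$. Then $\sum_iX_i$ falls more than $z$ below the sum of the conditional means with probability at most $\exp(-2z^2/(a^2\ell))$. The same bound holds for the upper tail.

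**Grünbaum (1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume.

**Littlestone (1988).** The Littlestone dimension $d$ of $\mathcal H$ is the largest depth of a complete binary tree of contexts in which the labels along every path are realized by a member of $\mathcal H$. Some deterministic learner makes at most $d$ mistakes on every sequence labeled by a member of $\mathcal H$.

**Jun et al. (2017).** For two actions with losses in $[0,1]$, revealed after each round, some online algorithm chooses probability vectors whose mean loss on every interval $I\subseteq[T]$ exceeds that of either action by at most $C_1\sqrt{|I|\ln T}$. Here $C_1$ is an absolute constant, and the bound holds for every loss sequence.

We fix $C_0=8(C_1+2)$.

## Appendix B. Upper Bounds

For a burst $I$, let $n(I)$ be its number of lapses. Let $G(I)$ be the sum of $G_t$ over its heads rounds, and let $\xi(I)=\sum_{t\in I}\xi_t$.

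**Lemma 13.** *Under noisy feedback, for Algorithm 1 or the Burst Perceptron, there is an event $\mathcal E$ of probability at least $1-2/T$ on which every burst $I$ satisfies*

$$n(I)\le\frac{2W(|I|)}\kappa,\qquad G(I)\ge\frac{\alpha\rho(I)-\xi(I)}2-\frac{4W(|I|)}\kappa. \tag{7}$$

*Proof.* Condition on the history before a block and on its burst $I$, and write $W=W(|I|)$. Conditional means below are taken given the past and $m_t$.

The variable $X_t=u_t(\star,y_t)-u_t(m_t,y_t)$ lies in $[-1,1]$. By (2), its conditional mean is at least $\kappa\mathbf 1[m_t\ne\star]$.

The variable $Y_t=G_t\,\mathbf 1[m_t=\star,\text{ heads}]$ also lies in $[-1,1]$. Its conditional mean is at least

$$\tfrac12\mathbf 1[m_t=\star]\big(\alpha r_t(\hat y_t)-\xi_t\big)\ \ge\ \tfrac12\big(\alpha r_t(\hat y_t)-\xi_t-\mathbf 1[m_t\ne\star]\big).$$

By Azuma–Hoeffding, except with probability $2e^{-W^2/(2|I|)}\le T^{-2}$,

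$$\sum_{t\in I}X_t\ge\kappa n(I)-W,\qquad\sum_{t\in I}Y_t\ge\frac{\alpha\rho(I)-\xi(I)-n(I)}2-W.$$

Let $\mathcal E$ be the event that (1) holds and that these inequalities hold for every burst. There are at most $T$ blocks, so $\Pr(\mathcal E)\ge1-2/T$.

On $\mathcal E$, (1) gives $\sum_IX_t\le W$, and hence $n(I)\le2W/\kappa$. Each lapse contributes at least $-1$ to $G(I)$, so $G(I)\ge\sum_IY_t-n(I)$. Since $\frac32n(I)+W\le4W/\kappa$, (7) follows. ∎

### Proof of Theorem 3

Call a dyadic interval *dense* if $\rho(I)>\lambda KW(|I|)$. Condition on the history before a complete block $Q$. The predictor is frozen and the contexts are fixed, so the dense intervals of $Q$ are determined before its burst is drawn. Let $\pi$ be the conditional probability that a dense interval is drawn. We claim that

$$\rho(Q)\le\lambda KW(L)+2\lambda SL\pi. \tag{8}$$

This is immediate if $Q$ is not dense. Otherwise, halve $Q$, and keep halving every dense piece. Single rounds are not dense, because $W(1)\ge1$. The process therefore ends in a partition of $Q$ into non-dense intervals, each with a dense parent. A parent has two children, so

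$$\rho(Q)\le\sum_{I\text{ dense}}2\lambda KW(|I|/2)\le2\lambda\sum_{I\text{ dense}}KW(|I|).$$

A dense interval has $|I|\ge\rho(I)>KW(|I|)$, so its length is in $\Lambda$. By (3), the last sum equals $SL\pi$. This proves (8).

The expected number of dense bursts is at most $M+(2/T)T=M+2$. Summing (8), the unperturbed predictions on complete blocks have expected regret at most

$$\lambda KT\,W(L)/L+2\lambda SL(M+2).$$

The expected burst length in a block is $\sum_{\ell\in\Lambda}KW(\ell)/S\le S'KW(L)$, and each burst round adds at most one to the regret. The incomplete block costs at most $L$. Adding these terms and using $M,S,S',\lambda\ge1$ gives (5).

In general, $S,S'\le2+\log_2T$. For a power profile both sums are geometric, with $S\le1+(1-2^{\beta-1})^{-1}$ and $S'\le4$. Rounding the minimizer in $\Phi$ down to a power of two at most doubles the objective. Since also $\mathrm{Reg}_T\le T$, the last claim follows. ∎

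### Proofs of Corollaries 4 and 11

For Corollary 4, take $W'=W$ and $\lambda=1$. Apply Lemma 13 with the profile $W'$. On $\mathcal E$, a burst with $\rho(I)>\lambda KW(|I|)\ge KW'(|I|)$ has

$$G(I)\ge(8-4)\,W'(|I|)/\kappa>0.$$

So some heads round contains a correction. With clean feedback, the first such correction strictly improves the base learner's current prediction. This can happen at most $M$ times, and Theorem 3 applies. In the binary game, a correction is a mistake together with its true label, so Littlestone's learner has correction bound $d$. ∎

### Proof of Theorem 5

Work on $\mathcal E$. For every burst we have $w_*^\top Z=G(I)$. We also have $\bar w^\top Z\le0$, because heads rounds present a maximizer for $\bar w$.

*Every cut keeps a ball around $w_*$.* We have $G(I)\ge-\sigma$: in case (a) because $G(I)\ge0$, and in case (b) by (7). Also, $\delta\|Z\|\le2RT\delta=1/(3N)\le\sigma$. So the ball of radius $\delta$ around $w_*$ stays inside $P$, and no cut is skipped.

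*A dense burst shrinks $P$.* Suppose that $\rho(I)>KW(|I|)$, and write $G=G(I)$. By (7), $G\ge4$ in case (a), and $G\ge(52N-4)W(|I|)/\kappa$ in case (b). In both cases $G\ge12N\sigma$.

Let $P'$ be the body after the cut, and let $\tau=G/(G+2\sigma)$. The map $w\mapsto(1-\tau)w_*+\tau w$ sends $P'$ into $P\cap\{w:w^\top Z\ge0\}$, since $P$ is convex and $(1-\tau)G-2\tau\sigma=0$. That set lies in the halfspace $\{w:(w-\bar w)^\top Z\ge0\}$. By Grünbaum's inequality,

$$\mathrm{vol}(P')\le\tfrac23\,\tau^{-N}\,\mathrm{vol}(P)\le\tfrac23e^{1/6}\,\mathrm{vol}(P)\le\tfrac45\,\mathrm{vol}(P).$$

The volume never increases, so there are at most $N\ln(1+B/\delta)/\ln(5/4)\le M$ dense bursts. Apply Theorem 3. ∎

### Proof of Corollary 6

Keep a set $V$, initially $\mathcal H$, and predict by its majority vote (arbitrarily if $V$ is empty). After a burst $I$, let $D$ be the set of heads rounds in which the returned label differs from the prediction. If $|D|\ge8W(|I|)/\kappa$, delete every hypothesis that agrees with the prediction on more than $|D|/4$ rounds of $D$.

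Lemma 13 applies with $\alpha=1$ and zero slack. Work on $\mathcal E$. The target agrees with the prediction on a round of $D$ only if that round is a lapse. So by (7), the target is never deleted.

On each round of $D$, at least half of $V$ agrees with the prediction. If a deletion step removes a fraction $\theta$ of $V$, then $\theta+(1-\theta)/4\ge1/2$, so $\theta\ge1/3$.

A burst with $\rho(I)>24W(|I|)/\kappa$ has $|D|\ge G(I)\ge8W(|I|)/\kappa$, and so triggers a deletion. There are therefore at most $\log_{3/2}|\mathcal H|$ such bursts. Apply Theorem 3. ∎

### Proof of Theorem 7

Each update has $w^\top Z\le0$ and $\|Z\|\le2RL$. The expected number of bursts is at most $qT/L$, so the final vector satisfies $\mathbf E\|w\|^2\le4R^2qTL$. By Cauchy–Schwarz,

$$\mathbf E\sum_{\text{bursts }I}G(I)=\mathbf E[w_*^\top w]\le2R\|w_*\|\sqrt{qTL}.$$

The lower bound on $G(I)$ in (7) holds on $\mathcal E$. Off $\mathcal E$ it fails by at most $3L/2$ per burst, which costs at most $3$ in expectation overall.

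Let $\bar\rho$ be the expected regret of the unperturbed predictions on complete blocks. For each block $Q$, the value $\rho(Q)$ is determined before it is decided whether $Q$ is a burst. Hence

$$\mathbf E\sum_{\text{bursts }I}G(I)\ge\frac q2\Big(\alpha\bar\rho-\sum_t\xi_t-\frac{8TW(L)}{\kappa L}\Big)-3.$$

Combine the two displays and solve for $\bar\rho$. Then add $qT$ for the burst rounds and $L$ for the incomplete block. ∎

### Proof of Proposition 8

After perturbation, the relevant document lies below rank $k$ with probability at least $(n-k)/(2n)$. The careful mode therefore beats mode $k<n$ by at least $(n-k)(\frac1{2n}-c)\ge\kappa$, which is (2). The feedback is clean with $\alpha=1$, and every correction gains exactly one.

The Preference Perceptron starts at $w=0$ and adds the feature difference $z$ of each correction to $w$. Here $w^\top z\le0$, $w_*^\top z=1$ and $\|z\|\le2R$. After $j$ corrections, $j=w_*^\top w\le2R\|w_*\|\sqrt j$. Its correction bound is thus $4R^2\|w_*\|^2$. Apply Corollary 4 and (4). ∎

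### Proof of Corollary 10

The user's loss is $\mathrm{Reg}_T$ plus her regret against the stated mode. By (1), the latter has expectation at most $\min\{T,W(T)\}+1$. Since $W(T)\le TW(L)/L$ for all $L\le T$, this is at most $\Phi(1,1)+1$.

In the binary game, a wrong output costs her either $c$ or $1$, and no round has negative loss. ∎

## Appendix C. Lower Bounds

We work in the binary game. Let $\varepsilon_t$ indicate a wrong output, and let $a_t$ indicate the careful mode. On an interval $J$, the user's regrets against the two modes are

$$A(J)=\sum_{t\in J}a_t(c-\varepsilon_t)\ \ \text{(accept)},\qquad F(J)=\sum_{t\in J}(1-a_t)(\varepsilon_t-c)\ \ \text{(careful)}.$$

Note that $F(J)=A(J)+\sum_{t\in J}(\varepsilon_t-c)$.

All our users have the following form. Before a round, the user may decide to *skip* it, which means that she accepts and records nothing. On the other rounds she draws her mode from the algorithm of Jun et al., with losses $c$ and $\varepsilon_t$.

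Apply Azuma–Hoeffding to her draws, with a union bound over at most $T^2$ intervals. With probability at least $1-1/T$, both her regrets on the unskipped rounds of every interval $J$ are at most $(C_1+2)\sqrt{|J|\ln T}\le W(|J|)/8$. Skipped rounds add nothing to $A$ and at most one each to $F$. On this event,

$$A(J)\le\frac{W(|J|)}8,\qquad F(J)\le\frac{W(|J|)}8+\min\Big\{\#\text{skips in }J,\ \sum_{t\in J}(\varepsilon_t-c)\Big\}. \tag{9}$$

Divide time into blocks of length $L$, and mark each round as easy or hard before it is played. Call a block *alarmed* if, for some $j\ge1$, the $j$ blocks just before it contain at least $jcL/2$ errors on easy rounds. The *complacent user* skips exactly the hard rounds of unalarmed blocks.

**Lemma 14.** *Suppose that each block has at most $cL/2$ hard rounds, and that each interval $J$ within a block has at most $W(|J|)/4$. Then the complacent user is $W$-rational. Moreover, the number of errors on easy rounds is at least $cL/2$ times the number of alarmed blocks.*

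*Proof.* Assume (9). It remains to bound $F(I)$ for an interval $I$. If $I$ meets no unalarmed block, it contains no skips and we are done.

Otherwise, let $Q$ be the last unalarmed block that meets $I$. Split $I$ into four consecutive pieces, some possibly empty:

1. an initial piece that lies within one block;
2. the $j\ge0$ whole blocks of $I$ just before $Q$;
3. $I\cap Q$;
4. the part after $Q$.

Pieces 1 and 3 each have at most $W(|I|)/4$ skips, and piece 4 has none. Since $Q$ is unalarmed, piece 2 has at most $jcL/2$ errors on easy rounds. It also has at most $jcL/2$ hard rounds, so $\sum(\varepsilon_t-c)\le0$ there. Applying (9) to each piece gives

$$F(I)\le4\cdot\frac{W(|I|)}8+2\cdot\frac{W(|I|)}4=W(|I|).$$

For the second claim, let $b$ be the index of the last alarmed block, with witness $j$. Charge the $j$ blocks $b-j+1,\dots,b$ to the at least $jcL/2$ easy errors in blocks $b-j,\dots,b-1$. Repeat with the last alarmed block of index at most $b-j$. Every alarmed block is charged, and no error is used twice. ∎

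**Placing the hard rounds.** For an integer $L\ge2/c$, let $s=\lceil\max\{2/c,\,8L/W(L)\}\rceil$. Since $W(L)\ge16$, we have $s\le L$. A *standard block* is a complete block in which every $s$-th round is hard. It has $h=\lfloor L/s\rfloor$ hard rounds, and $L/(2s)\le h\le L/s$ gives

$$\min\{cL/8,\ W(L)/32\}\le h\le cL/2. \tag{10}$$

An interval $J$ within the block has at most $|J|/s+1\le W(|J|)/8+1\le W(|J|)/4$ hard rounds, because $W(\ell)/\ell$ is nonincreasing. Standard blocks therefore satisfy the conditions of Lemma 14.

### Proof of Proposition 2

Make every complete block standard and all remaining rounds easy, and use the complacent user.

Before the first alarmed block, she skips every hard round, and the alarms depend only on easy rounds. So the hard label influences neither her state nor the learner's observations. Each hard round before the first alarmed block is therefore an error with conditional probability $1/2$.

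An alarm requires some block with at least $cL/2$ easy errors. If alternative 1 fails, then with probability at least $1/2$ there is no alarm. By (10),

$$\mathbf E[\mathrm{Reg}_T]\ge\frac14\Big\lfloor\frac TL\Big\rfloor h\ge\min\Big\{\frac{cT}{64},\frac{TW(L)}{256L}\Big\}.$$

For the last claim, take $L=\lceil(12/c)\ln(2T)\rceil$, which is at most both $T$ and $(26/c)\ln T$. Then $W(L)/L\ge16\sqrt{c/26}\ge4c$, so the minimum above equals $cT/64$.

If $p\le c/4$, Chernoff's bound shows that a given window of $L$ rounds has at least $cL/2$ easy errors with probability at most $e^{-cL/12}\le1/(2T)$. So alternative 1 fails. If $p>c/4$, the at least $3T/4$ easy rounds already cost at least $3cT/16$ in expectation. ∎

### Proof of Theorem 9

*The instance.* Take a tree of depth $d$ that witnesses the Littlestone dimension. Its root, with label $0$, is the easy context. Draw independent uniform bits $b_1,\dots,b_{d-1}$, and let $z_i$ be the context reached by the labels $0,b_1,\dots,b_{i-1}$. Choose a target that gives the root label $0$ and each $z_i$ label $b_i$.

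Let $L_0=\lceil2/c\rceil\le3/c$, and fix an integer $L\in[L_0,T/d]$. Form $d-1$ consecutive phases, each of $\lfloor T/(dL)\rfloor\ge T/(2dL)$ standard blocks. The hard context of phase $i$ is $z_i$. All remaining rounds are easy, and the user is complacent. The context sequence is thus fixed before play, and Lemma 14 shows that the user is $W$-rational.

*The cost of a phase.* Each phase has $H\ge Th/(2dL)$ hard rounds. Let $\pi_i$ be the probability that phase $i$ contains an alarmed block.

Consider a hard round $t$ of phase $i$. Let $\mathcal N_t$ be the event that no block of this phase, up to and including that of $t$, is alarmed. Within phase $i$ and before its first alarmed block, $b_i$ affects neither the contexts, nor the user's state, nor the feedback. Hence $\mathcal N_t$ is independent of $b_i$, and so is $y_t$ given $\mathcal N_t$. It follows that

$$\Pr(\varepsilon_t=1)\ge\tfrac12\Pr(\mathcal N_t)\ge\tfrac12(1-\pi_i).$$

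By Lemma 14, the expected number of easy errors is at least $\frac{cL}2\sum_i\pi_i$. Adding hard and easy errors, and using (10), $d-1\ge d/2$ and $dL\le T$, we get

$$\mathbf E[\mathrm{Reg}_T]\ge(d-1)\min\Big\{\frac{cL}2,\frac H2\Big\}\ge\frac c{256}\,\mu(L),\qquad\mu(L)=\min\Big\{dL,\frac{TW(L)}L\Big\}.$$

*The choice of $L$.* Let $L$ be the largest integer in $[L_0,T/d]$ with $dL\le TW(L)/L$. There are three cases.

- There is no such integer. Then take $L=L_0$, so that $\mu(L)=TW(L_0)/L_0\ge cT$.
- $L=\lfloor T/d\rfloor$. Then $\mu(L)=dL\ge T/2$.
- Otherwise the inequality fails at $L+1$, so $\Phi(d,1)\le2d(L+1)\le4dL=4\mu(L)$.

In every case, $\mu(L)\ge\frac c2\Phi(d,1)$. This proves the bound on average over the bits, and hence for some choice of them. ∎

### Proof of Proposition 12

In both parts, the hard label is uniformly random.

(a) Let the last $\lfloor cT/4\rfloor$ rounds be hard and the others easy. The user skips all hard rounds if the easy rounds contained at most $cT/4$ errors. Otherwise she skips nothing.

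A prefix that contains a skip has length at least $T/2$ and at most $cT/2$ errors, so $\sum(\varepsilon_t-c)\le0$ on it. By (9), condition (1) holds on all prefixes. The learner either makes more than $cT/4$ easy errors, or errs on half of the hard rounds in expectation.

(b) Take $L=\lceil2/c\rceil$ and the complacent user. Place one hard round in each complete unalarmed block, and none elsewhere. Lemma 14 applies.

Every hard round is skipped, so the hard label is never revealed, and each complete unalarmed block costs $1/2$ in expectation. Each alarmed block accounts for at least $cL/2\ge1$ easy errors. The expected regret is therefore at least $\lfloor T/L\rfloor/2$. ∎
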